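\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,parskip,fullpage}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\Large Entrainment of Cohen-Grossberg neural networks\\[2mm] and the cycles of the delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For periodic Cohen-Grossberg networks with delays, the dominance condition that gives a periodic solution does not involve the amplification functions, while the corresponding stability condition is stronger by the ratio of their bounds. We determine when this ratio can be dropped, for amplification functions bounded below by a sufficiently large constant. For one periodic $C^1$ delay $\tau$, constant Lipschitz bounds, and any fixed ratio greater than one, the condition without the ratio guarantees global exponential stability if and only if the circle map $t\mapsto t-\tau(t)$ has no attracting cycle. Otherwise, some networks that satisfy it have three periodic solutions. For sinusoidal delays with $\tau'<1$, the mean delays for which the ratio can be dropped form a nowhere dense set of positive measure. For several discrete delays with derivatives less than one, distributed delays with an exponential moment, periodic weights, and unrestricted ratio, the threshold is given by the spectral radius of the coupling in $L^1$. The main tool is a Halanay-type inequality with an optimal constant determined by the multipliers of the cycles.
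\end{abstract}

\noindent{\it\textbf{Mathematics Subject Classification System 2020}}: 34K13, 34K20, 37E10, 92B20.

\section{Introduction}

A neural network that processes a periodic signal is expected to forget its initial state and to settle on a single periodic response. This property is called entrainment. It is stronger than convergence under constant inputs \cite{Sontag}, and it is the aim of much of the stability theory of non-autonomous networks.

With a transmission delay and periodic inputs, the model of Cohen and Grossberg \cite{CG} takes the form
\begin{equation}\label{intro}
x_i'(t)=a_i(x_i(t))\Big[-b_i(x_i(t))+\sum_{j=1}^nc_{ij}f_j\big(x_j(t-\tau(t))\big)+I_i(t)\Big],\quad i=1,\dots,n.
\end{equation}
Here the amplification functions $a_i$ take values in $[\ua,\oa]\subset(0,\infty)$, the self-signal functions $b_i$ have slopes at least $\beta_i>0$, and the activation functions $f_j$ have Lipschitz constants $F_j$. The delay and the inputs have period $\omega$. Let $\rho$ be the spectral radius of the matrix $[\,|c_{ij}|F_j/\beta_i\,]$, and put $\kappa=\oa/\ua$.

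Elmwafy, Oliveira, and Silva \cite{EOS} studied a much more general system, with high-order terms and infinite delays. For \eqref{intro}, their results give a periodic solution if $\rho<1$, and its global exponential stability if $\kappa\rho<1$. The ratio $\kappa$ is typical of criteria obtained by arguments of Halanay type \cite{Halanay,Oliveira}. Lyapunov functionals can avoid the amplification bounds (see, for example, \cite{Lin}). For a variable delay, however, they require $\tau'<1$ and lose the factor $1-\max\tau'$ \cite{Fridman}, which leads to the condition $\rho<1-\max\tau'$. Thus both methods leave a gap between existence and stability, and it is natural to ask for which delays the gap is real.

In this paper we answer this question for fast neurons, that is, for large $\ua$. The answer is given by the dynamics of the \emph{access map} $\sigma(t)=t-\tau(t)$ on the circle $\R/\omega\mathbb Z$. Let $\tau$ be any periodic $C^1$ delay, and fix any $\kappa>1$.
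\begin{itemize}
\item If $\sigma$ has no attracting cycle, then $\rho<1$ implies global exponential stability for all large $\ua$. No bound on $\tau'$ is imposed.
\item If $\sigma$ has an attracting cycle, then there is $\rho<1$ such that, for all large $\ua$, some network \eqref{intro} has three periodic solutions.
\end{itemize}
Moreover, as $\kappa\to\infty$, the exact threshold for $\rho$ tends to the least mean multiplier of the attracting cycles (Theorem \ref{main}). For several delays with derivatives less than one, periodic weights, and unrestricted $\kappa$, the threshold is given by the spectral radius of the coupling operator in $L^1$ (Theorems \ref{L1} and \ref{L1converse}). The existence condition of \cite{EOS}, by contrast, bounds its spectral radius in the supremum norm.

The mechanism is the following. An amplification function can hold a perturbation back and then release it quickly, but it does not increase its integral over time. A delay with $|\sigma'|<1$ stretches a perturbation and so increases its integral. Near an attracting cycle the two effects can be repeated indefinitely. Without such a cycle, the stretching averages out.

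The classification of periodic delays by their access maps is due to Otto, M\"uller, and Radons \cite{OMR,MOR}. For $\tau'<1$, they related it to time changes that make the delay constant and to the asymptotic shape of the Lyapunov spectrum. Such time changes are also studied in \cite{Chun}. Spectral radii of weighted composition operators are a classical subject \cite{Antonevich}, and $L^p$ stability of difference equations with a variable delay is treated in \cite{MM}. To our knowledge, these ideas have not previously produced exact entrainment criteria.

Section 2 contains the notation and the hypotheses. In Section 3 we prove the stability criteria. In Section 4 we show that they are sharp by constructing multiple periodic solutions. Section 5 contains applications, and Section 6 an explicit example.

\section{Preliminaries and model description}

For $x\in\R^n$ we write $|x|=\max_i|x_i|$ and $[x]=(|x_1|,\dots,|x_n|)$. Inequalities between vectors or matrices are componentwise, $\one=(1,\dots,1)$, and $\rho(L)$ is the spectral radius of a matrix $L$. We fix $\omega>0$, and \emph{periodic} always means $\omega$-periodic. We put $\T=\R/\omega\mathbb Z$. The space of continuous periodic functions $\R\to\R^n$, with the supremum norm, is denoted by $C_\omega$, and $r(\cdot)$ is the spectral radius of an operator on $C_\omega$.

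As in \cite{EOS}, for some $\vartheta>0$ the phase space $UC^n_\vartheta$ consists of the functions $\phi:(-\infty,0]\to\R^n$ for which $\e^{\vartheta s}\phi(s)$ is bounded and uniformly continuous, with the norm $\sup_s\e^{\vartheta s}|\phi(s)|$. Initial conditions are taken in the space $BC$ of bounded continuous functions, with the supremum norm $\|\cdot\|$. We consider
\begin{equation}\label{sys}
x_i'(t)=a_i(t,x_i(t))\big[-b_i(t,x_i(t))+f_i(t,x_t)\big],\qquad i=1,\dots,n,
\end{equation}
where $x_t(s)=x(t+s)$, and $a_i,b_i:\R^2\to\R$ and $f_i:\R\times UC_\vartheta^n\to\R$ are continuous and periodic in $t$.

The connections are described by a \emph{coupling operator}
\begin{equation}\label{K}
(\K y)(t)=\sum_{p=1}^PL_p(t)\int_{-\infty}^0y(\sigma_p(t)+s)\,d\eta_p(s),\qquad \sigma_p(t)=t-\tau_p(t).
\end{equation}
Here $L_p$ are non-negative continuous periodic matrices, $\tau_p$ are periodic $C^1$ functions with values in $[0,\bar\tau]$, and $\eta_p$ are probability measures with $\int\e^{-\vartheta s}d\eta_p(s)<\infty$. Discrete delays correspond to the Dirac measure at $0$. We fix $D\ge0$ and assume, for $i=1,\dots,n$:
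\begin{enumerate}[(H1)]
\item $0<\ua\le a_i(t,u)\le\oa$ for all $t,u$;
\item $\partial_ta_i$ exists, is continuous, and satisfies $\partial_ta_i\ge-Da_i$;
\item $\big(b_i(t,u)-b_i(t,v)\big)/(u-v)\ge1$ for all $t$ and $u\ne v$;
\item $|f_i(t,x_t)-f_i(t,\tilde x_t)|\le(\K[x-\tilde x])_i(t)$ whenever $x_t,\tilde x_t\in BC$.
\end{enumerate}
A positive periodic $C^1$ lower bound $\beta_i(t)$ in (H3) is reduced to $1$ by dividing $b_i$ and $f_i$ by $\beta_i$ and multiplying $a_i$ by $\beta_i$.

Given two solutions $x,\tilde x$ on $[t_0,\infty)$, we use, as in \cite{EOS}, the functions
\[
y=[x-\tilde x],\qquad z_i(t)=\bigg|\int_{\tilde x_i(t)}^{x_i(t)}\frac{du}{a_i(t,u)}\bigg|.
\]
The function $z$ is locally Lipschitz for $t\geq t_0$. Differentiating it and using (H1)--(H4), we get
\begin{equation}\label{basic}
\ua z\le y\le\oa z,\qquad z'\le Dz-y+\K y\quad\text{a.e. on }[t_0,\infty).
\end{equation}
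Local solutions exist by \cite{HK}. They are unique by \eqref{basic} and Gronwall's inequality. They are global because the computation with $\tilde x=0$ gives \eqref{basic} up to a bounded additive term. We write $x(t,t_0,\phi)$ for the solution with $x_{t_0}=\phi$.

\begin{definition}
System \eqref{sys} is \emph{globally exponentially stable} if there are $C,\delta>0$ such that
\[
|x(t,t_0,\phi)-x(t,t_0,\psi)|\le C\e^{-\delta(t-t_0)}\|\phi-\psi\|,\qquad \forall t\ge t_0,\ \forall\phi,\psi\in BC.
\]
\end{definition}

Such a system has exactly one periodic solution. Indeed, any solution satisfies $|x(t+\omega)-x(t)|\le C'\e^{-\delta t}$ for $t\geq t_0$. Hence the translates $x(\cdot+k\omega)$ converge boundedly and locally uniformly to a periodic solution, and uniqueness is immediate.

To show that our criteria are sharp, we use networks with the usual piecewise linear activation $h(u)=\max\{-1,\min\{1,u\}\}$, applied componentwise:
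\begin{equation}\label{test}
x_i'(t)=a(x_i(t))\big[-x_i(t)+(\K h(x))_i(t)+I_i(t)\big],\qquad i=1,\dots,n.
\end{equation}

\begin{definition}
The triple $(\K,\ua,\oa)$ is \emph{entraining} if every system \eqref{sys} satisfying (H1)--(H4) is globally exponentially stable. It \emph{has multiple responses} if $\ua<\oa$ and, for every continuous $a:\R\to[\ua,\oa]$ that increases strictly from $\ua$ to $\oa$ on $[-1,1]$, there is $I\in C_\omega$ for which \eqref{test} has at least three periodic solutions.
\end{definition}

The two properties exclude each other, since \eqref{test} satisfies (H1)--(H4).

Three numbers will be used. The first is $r_\infty=r(\K)$. The existence condition of \cite{EOS} has the form $\K w<w$ for a vector $w>0$, and it implies $r_\infty<1$.

For the second, suppose that $\tau_p'<1$ for all $p$. Put $g_p=\sigma_p^{-1}$ and
\begin{equation}\label{P}
(\Pp v)(t)=\sum_{p=1}^P\int_{-\infty}^0g_p'(t-s)\,L_p(g_p(t-s))^Tv(g_p(t-s))\,d\eta_p(s).
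\end{equation}
A change of variables gives $\int_0^\omega v\cdot\K y\,dt=\int_0^\omega\Pp v\cdot y\,dt$ for $v,y\in C_\omega$. Thus $r_1:=r(\Pp)$ is the spectral radius of $\K$ on $L^1(\T;\R^n)$.

For the third, let $\tau\geq0$ be any periodic $C^1$ delay, and regard $\sigma(t)=t-\tau(t)$ also as a map of $\T$. A point with $\sigma^m(t)=t$ in $\T$ belongs to a \emph{cycle}, which is called \emph{attracting} if $|(\sigma^m)'(t)|<1$. We define
\[
q=q(\tau)=\inf\Big(\{1\}\cup\big\{|(\sigma^m)'(t)|^{1/m}:\ m\geq1,\ \sigma^m(t)=t\text{ in }\T\big\}\Big).
\]
Thus $q=1$ exactly when there is no attracting cycle, and always $q\ge1-\max\tau'$.

\section{Global exponential stability}

We begin with the general coupling operator. The following criterion is a Lyapunov functional argument with periodic weights. Its converse is proved in Section 4.

\begin{theorem}\label{L1}
Assume that $\tau_p'<1$ for all $p$. If there is a positive periodic $C^1$ function $v$ with
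\begin{equation}\label{v}
v>\Pp v\qquad\text{and}\qquad \ua(v-\Pp v)>v'+Dv,
\end{equation}
then $(\K,\ua,\oa)$ is entraining for every $\oa\ge\ua$. In particular, if $r_1<1$, there is $A>0$ such that $(\K,\ua,\oa)$ is entraining whenever $A\le\ua\le\oa$.
\end{theorem}

\begin{proof}
For $0<\delta\le\vartheta$, define $\Pp_\delta$ by inserting the factor $\e^{\delta(\bar\tau-s)}$ in the integrals \eqref{P}. Since $\Pp_\delta v\to\Pp v$ uniformly as $\delta\to0$, we can fix $\delta$ with $v>\Pp_\delta v$ and $\ua(v-\Pp_\delta v)\ge v'+(D+\delta)v$.

Let $y,z$ correspond to two solutions with initial conditions $\phi,\psi$ at $t_0$. The substitution $t\mapsto\sigma_p(t)+s$ gives, for $T>t_0$,
\[
\int_{t_0}^T\e^{\delta(t-t_0)}v\cdot\K y\,dt\le\int_{-\infty}^T\e^{\delta(t-t_0)}\Pp_\delta v\cdot y\,dt.
\]
Consequently, from \eqref{basic},
\begin{align*}
\e^{\delta(T-t_0)}v(T)\cdot z(T)\le{}& v(t_0)\cdot z(t_0)+\int_{-\infty}^{t_0}\e^{\delta(t-t_0)}\Pp_\delta v\cdot y\,dt\\
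&+\int_{t_0}^T\e^{\delta(t-t_0)}\big[(v'+(D+\delta)v)\cdot z-(v-\Pp_\delta v)\cdot y\big]dt.
\end{align*}
The last integral is non-positive because $y\ge\ua z$. The other two terms are at most a constant times $\|\phi-\psi\|$. As $y\le\oa z$, the system is globally exponentially stable.

If $r_1<1$, then $v=\sum_{k\ge0}\Pp^k\one$ satisfies $v-\Pp v=\one$. A sufficiently close $C^1$ approximation of $v$ satisfies \eqref{v} for all large $\ua$.
\end{proof}

\begin{corollary}\label{const}
If all $\tau_p$ are constant and $r_\infty<1$, there is $A>0$ such that $(\K,\ua,\oa)$ is entraining whenever $A\le\ua\le\oa$.
\end{corollary}

\begin{proof}
Adding a small constant to the entries of the $L_p$ preserves $r_\infty<1$ and (H4), so we may assume that all entries are positive. Given $\theta>0$, choose $d\in(0,\omega]$ such that $L_p(t)\le\e^\theta L_p(t')$ for $|t-t'|\le d$. The $g_p$ are translations, so induction gives $\Pp^k\one(t)\le\e^{k\theta}\Pp^k\one(t')$ for such $t,t'$. Hence
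\[
\|\Pp^k\one\|\le\frac{\e^{k\theta}}{d}\int_0^\omega\one\cdot\Pp^k\one\,dt=\frac{\e^{k\theta}}{d}\int_0^\omega\one\cdot\K^k\one\,dt.
\]
Thus $r_1\le\e^\theta r_\infty$ for every $\theta>0$, and Theorem \ref{L1} applies.
\end{proof}

Now we consider one arbitrary periodic $C^1$ delay. Its access map may be non-invertible and may have critical points, so the operator $\Pp$ is not available. We first need a lemma on circle maps. Its first part is a standard fact, and its second part uses the stationarity argument of Loynes \cite{Loynes} for queues.

\begin{lemma}\label{erg}
Assume that $q>0$. Let $K\ge1$ and $G(c)=\min\{K,\max\{1,1/c\}\}$ for $c\in[0,\infty]$. For $t\in\T$ define
\[
\ell_0=1,\qquad c_j=|\sigma'(\sigma^j(t))|\,\ell_j,\qquad\ell_{j+1}=\max\{1,c_j\}.
\]
Then $\displaystyle\limsup_{k\to\infty}\ \sup_{t}\Big(\prod_{j<k}G(c_j)\Big)^{1/k}\le1/q$.
\end{lemma}

\begin{proof}
Firstly, we show that every ergodic invariant probability measure $\pi$ of $\sigma$ satisfies
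\begin{equation}\label{lyap}
\int\log|\sigma'|\,d\pi\ge\log q.
\end{equation}
We may assume that the integral is negative. Choose $\theta,c>0$ with $\int\log(|\sigma'|+\theta)d\pi<-c$. By the theorems of Birkhoff and Poincar\'e, there are a recurrent point $t$, generic for $\pi$, and $C\ge1$ such that $\prod_{j<k}(|\sigma'(\sigma^j(t))|+\theta)\le C\e^{-ck}$ for all $k$. Choose a small $d>0$ such that $\sigma'$ varies by at most $\theta$ over distances at most $d$. By induction, $|(\sigma^k)'|\le C\e^{-ck}$ on $J=[t-d/C,t+d/C]$. By recurrence, some iterate of $\sigma$ maps $J$ into itself as a contraction. Hence the orbit of $t$ converges to a cycle, $\pi$ is the uniform measure on that cycle, and \eqref{lyap} follows.

Now let $\Sigma$ be the set of sequences $(t_j,\ell_j)_{j\ge0}$ in $\T\times[1,\infty]$ such that $t_{j+1}=\sigma(t_j)$ for all $j$, and $\ell_{j+1}=\max\{1,|\sigma'(t_j)|\ell_j\}$ whenever $\sigma'(t_j)\ne0$. This set is compact and invariant under the shift. On $\Sigma$ define $F=\log G(|\sigma'(t_0)|\ell_0)$, with $0\cdot\infty=0$. The function $F$ is continuous where $\sigma'(t_0)\ne0$ and takes its largest value elsewhere, so it is upper semicontinuous.

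Let $\Lambda$ be the logarithm of the upper limit in the statement. Taking a weak limit of empirical measures along almost maximizing orbit segments, and then an ergodic component, we obtain an ergodic measure $\nu$ on $\Sigma$ with $\int F\,d\nu\ge\Lambda$. Its projection $\pi$ on the coordinate $t_0$ is ergodic for $\sigma$. By \eqref{lyap}, $\log|\sigma'|$ is $\pi$-integrable, so almost surely no $t_j$ is critical. By ergodicity, either almost surely all $\ell_j$ are infinite, or almost surely all are finite.

In the first case $\int F\,d\nu=0\le-\log q$. In the second case
\[
F\le\log\ell_1-\log\ell_0-\log|\sigma'(t_0)|.
\]
We sum this over $k$ shifts, divide by $k$, and let $k\to\infty$ through times at which $\ell_k\le\ell_0+1$. Such times exist by recurrence. Birkhoff's theorem and \eqref{lyap} give $\int F\,d\nu\le-\int\log|\sigma'|\,d\pi\le-\log q$.
\end{proof}

We can now prove the inequality on which the main result rests.

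\begin{theorem}\label{hal}
Let $\tau:\R\to[0,\bar\tau]$ be a periodic $C^1$ delay with $q>0$, let $\kappa\ge1$, and let $L_0,L_1$ be non-negative constant matrices with
\begin{equation}\label{cond}
\rho(L_0+q^{-1}L_1)<1.
\end{equation}
Then there are $\eps_0,\gamma,C>0$ with the following property. Suppose that $0<\eps\le\eps_0$, that $y\ge0$ is continuous on $[t_0-\bar\tau,\infty)$, that $z\ge0$ is locally absolutely continuous on $[t_0,\infty)$, and that on $[t_0,\infty)$
\[
z\le y\le\kappa z,\qquad\eps z'(t)\le-y(t)+L_0y(t)+L_1y(t-\tau(t))\quad\text{a.e.}
\]
Then $|y(t)|\le C\e^{-\gamma(t-t_0)}\max_{[t_0-\bar\tau,t_0]}|y|$ for all $t\ge t_0$.
\end{theorem}

\begin{proof}
After a diagonal rescaling, we may assume that $(L_0+q^{-1}L_1)\one<\one$. Choose $\gamma\in(0,1/2)$ and $\theta\in(0,q)$ such that $N=(1-2\gamma)I_n-L_0$ and $\hat L=\e^{\gamma\bar\tau}L_1$ satisfy $N\one>0$ and $\hat L\one\le\theta N\one$. Then $N^{-1}\ge0$ and $N^{-1}\hat L\one\le\theta\one$. Let $\eps\le1$ and $M=\max_{[t_0-\bar\tau,t_0]}|y|$. Below, $C$ denotes constants that are independent of $\eps,t_0,y,z$, and of the time $T$ introduced next.

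\emph{Step 1: extension to $\R$.} Fix $T>t_0$. Multiply $y$ and $z$ by $\e^{\gamma(t-t_0)}$ on $[t_0,T]$. Replace both functions by $z(t_0)$ for $t<t_0$, and by $0$ for $t>T$. We keep the same names for the new functions and put $u=y\circ\sigma$. They are bounded, they satisfy $z\le y\le\kappa z$ on $\R$, and the only jump of $z$ is downwards, at $T$. Hence, as an inequality between measures on $\R$,
\begin{equation}\label{ext}
\eps z'\le-(1-\gamma)y+L_0y+\hat Lu+CM\one.
\end{equation}
It suffices to prove that $Y:=\sup_\R|y|\le CM$.

\emph{Step 2: local averages.} Let $\lambda=\eps/\gamma$, and let $\xi$ be a random variable with density $\frac12\e^{-|s|}$. For $\ell\ge1$ put
\[
U(t,\ell)=\big|\E\,u(t+\lambda\ell\xi)\big|.
\]
The density $\varphi$ of $t+\lambda\ell\xi$ satisfies $\eps|\varphi'|\le\gamma\varphi$. We integrate \eqref{ext} against $\varphi$, integrate by parts, and use $z\le y$. This gives $N\int\varphi y\le\hat L\int\varphi u+CM\one$, and thus
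\begin{equation}\label{avg}
\big|\E\,y(t+\lambda\ell\xi)\big|\le\theta U(t,\ell)+CM.
\end{equation}
From \eqref{ext} and $-y\le-z$ we also obtain
\[
z(t)\le\int_0^\infty\e^{-s}\big((\gamma I_n+L_0)y+\hat Lu\big)(t-\eps s)\,ds+CM\one.
\]
The averaging density here is at most $2/\gamma$ times that of $t+\lambda\xi$. By \eqref{avg} and $y\le\kappa z$, there is a constant $K_0$, independent of $\eps$, with $|y(t)|\le K_0U(t,1)+CM$. Since $U(t+\lambda s,1)\le\e^{|s|}U(t,1)$, it follows that
\begin{equation}\label{point}
|y(t+\lambda s)|\le K_0\e^{|s|}U(t,1)+CM,\qquad\forall t,s\in\R.
\end{equation}

\emph{Step 3: one passage through the delay.} Let $G$ be the function of Lemma \ref{erg} with $K=\max\{4,2K_0/\theta\}$. As $\theta<q$, the lemma gives $k$ such that
\begin{equation}\label{kk}
K_0\theta^k\prod_{j<k}G(c_j)\le\tfrac14\quad\text{for all }t.
\end{equation}
The numbers $\ell_0,\dots,\ell_k$ are at most $\ell^*=\max\{1,\max|\sigma'|\}^k$. We claim that, for $1\le\ell\le\ell^*$ and $c=|\sigma'(t)|\ell$,
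\begin{equation}\label{rec}
U(t,\ell)\le\theta G(c)\,U\big(\sigma(t),\max\{1,c\}\big)+o(1)Y+CM,
\end{equation}
where $o(1)\to0$ as $\eps\to0$, uniformly in $t$, $\ell$, and $y$.

Write $u(t+\lambda\ell s)=y(\sigma(t)+\lambda\psi(s))$, with $\psi(s)=(\sigma(t+\lambda\ell s)-\sigma(t))/\lambda$. Then $\psi(0)=0$, and $\psi'(s)-\sigma'(t)\ell\to0$ as $\eps\to0$, uniformly in $t$, $\ell$, and bounded $s$.

Suppose that $c\ge1/K$. On any fixed bounded interval, $\psi$ is then a diffeomorphism for small $\eps$. By the change of variables formula and the symmetry of $\xi$, the laws of $\psi(\xi)$ and $c\xi$ differ by $o(1)$ in total variation. The density of $c\xi$ is at most $\max\{1,1/c\}=G(c)$ times the density of $\max\{1,c\}\xi$. Hence \eqref{avg}, applied at $\sigma(t)$, gives \eqref{rec}.

Suppose that $c<1/K$, so that $c<1/4$. Then $|\psi(\xi)|\le|\xi|/2$ outside an event of probability $o(1)$. Since $\E\,\e^{|\xi|/2}=2$, inequality \eqref{point} gives
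\[
U(t,\ell)\le2K_0U(\sigma(t),1)+o(1)Y+CM.
\]
As $2K_0\le\theta K=\theta G(c)$, the claim is proved.

\emph{Step 4: conclusion.} We apply \eqref{point} with $s=0$, then \eqref{rec} $k$ times, and finally $U\le Y$. By \eqref{kk}, we obtain $Y\le(\frac14+o(1))Y+CM$. Hence $Y\le CM$ for all small $\eps$.
\end{proof}

\begin{corollary}\label{onedelay}
Let $\K y=L_0y+L_1\,y\circ\sigma$, where $q>0$ and \eqref{cond} holds. For every $\kappa\ge1$, the triple $(\K,\ua,\kappa\ua)$ is entraining for all sufficiently large $\ua$.
\end{corollary}

\begin{proof}
Choose $\theta>0$ such that \eqref{cond} still holds with $L_0+\theta I_n$ in place of $L_0$. If $\ua\ge D/\theta$, then by \eqref{basic} the pair $(y,\ua z)$ satisfies the inequalities of Theorem \ref{hal} with this matrix and $\eps=1/\ua$.
\end{proof}

\section{Existence of multiple periodic solutions}

In this section we show that the constants of Section 3 cannot be improved. For a positive continuous periodic scalar function $\alpha$, define
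\[
(S_\alpha u)(t)=\alpha(t)\int_{-\infty}^t\e^{-\int_s^t\alpha}u(s)\,ds.
\]
For periodic $u$ we have $S_\alpha u=\alpha z$, where $z$ is the periodic solution of $z'=-\alpha z+u$. For a vector $\alpha$, the operator acts componentwise. It is positive and compact on $C_\omega$.

The next lemma reduces the problem to a linear one, by monotone iteration \cite{Amann}. We use the Krein-Rutman theorem in the following form: a compact positive operator on $C_\omega$ with spectral radius $\lambda>0$ has a non-negative eigenvector for the eigenvalue $\lambda$.

\begin{lemma}\label{real}
Let $\ua<\oa$. If $r(S_\alpha\K)>1$ for some $\alpha\in C_\omega$ with values in $[\ua,\oa]^n$, then $(\K,\ua,\oa)$ has multiple responses.
\end{lemma}

\begin{proof}
Let $S_\alpha\K y^*=\lambda y^*$, with $\lambda>1$ and $0\le y^*\ne0$. On periodic functions, the integral defining $S_\alpha$ equals the integral over $[t-\omega,t]$ divided by $1-\exp(-\int_0^\omega\alpha)$. Hence there is $d>0$ such that
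\begin{equation}\label{robust}
S_{\tilde\alpha}u\ge\lambda^{-1}S_\alpha u\quad\text{whenever }0\le u\in C_\omega\text{ and }\|\tilde\alpha-\alpha\|\le2d.
\end{equation}
Given $a$, choose a periodic $C^1$ function $x^*$ with values in $(-1,1)^n$ such that $|a(x_i^*)-\alpha_i|\le d$. Define $I\in C_\omega$ so that $x^*$ solves \eqref{test}.

For continuous periodic $F$, consider the scalar equation $\xi'=a(\xi)(F(t)-\xi)$. In the variable $\zeta=\int_0^\xi du/a(u)$ it reads $\zeta'=F-\xi(\zeta)$, where $\ua\le d\xi/d\zeta\le\oa$. Its period map is a contraction, so it has a unique periodic solution. The periodic solutions for two functions $F_1,F_2$ satisfy
\[
\xi_1-\xi_2=S_{\tilde\alpha}(F_1-F_2),
\]
where $\tilde\alpha(t)$ is an average of $a$ between $\xi_1(t)$ and $\xi_2(t)$.

For $x\in C_\omega$, let $(\mathcal Tx)_i$ be the periodic solution with $F=(\K h(x))_i+I_i$. The map $\mathcal T$ is continuous and order preserving, and its range is bounded in $C^1$. Its fixed points are the periodic solutions of \eqref{test}, and $\mathcal Tx^*=x^*$.

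For small $\theta>0$, the functions $x^*\pm\theta y^*$ take values in $[-1,1]^n$. Thus
\[
\mathcal T(x^*\pm\theta y^*)-x^*=\pm\theta S_{\tilde\alpha}\K y^*,\qquad\text{with }\|\tilde\alpha-\alpha\|\le2d.
\]
By \eqref{robust}, $\mathcal T(x^*+\theta y^*)\ge x^*+\theta y^*$ and $\mathcal T(x^*-\theta y^*)\le x^*-\theta y^*$. The iterates of these two functions are monotone and relatively compact. They converge to fixed points $x^+\ge x^*+\theta y^*$ and $x^-\le x^*-\theta y^*$.
\end{proof}

First we prove the converse of Theorem \ref{L1}.

\begin{theorem}\label{L1converse}
Assume that $\tau_p'<1$ for all $p$ and that $r_1>1$. For every $\ua>0$, the triple $(\K,\ua,\oa)$ has multiple responses for all sufficiently large $\oa$.
\end{theorem}

\begin{proof}
As $\Pp$ is positive, $r_1$ belongs to its spectrum, and $\|(\lambda-\Pp)^{-1}\one\|=\|(\lambda-\Pp)^{-1}\|\to\infty$ as $\lambda\downarrow r_1$. We normalize the non-negative functions $(\lambda-\Pp)^{-1}\one$ and pass to a sequence along which the maximum of each component converges. Then we replace by $0$ the components whose maximum tends to $0$. This gives a non-empty set $J\subset\{1,\dots,n\}$ and $c>0$ such that, for every $\theta>0$, there is $0\le v\in C_\omega$ with
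\[
\Pp v\ge r_1v-\theta\one,\qquad\max v_j\ge c\ \ (j\in J),\qquad v_j=0\ \ (j\notin J).
\]
Put $m=\frac c2\e^{-\ua\omega}$. Fix $\theta\le c/8$ with $\lambda_0:=r_1/(1+4\theta/m)>1$, and fix a corresponding $v$.

Let $j\in J$ and $\phi=(\Pp v)_j\geq0$. Choose a periodic $C^1$ function $\psi$ with $\phi-3\theta\le\psi\le\phi-2\theta$, and take $\oa>\max\{\ua,\|\psi'\|/(2\theta)\}$. Let $\chi$ equal $\ua$ on $(-\infty,0]$, equal $\oa$ on $[\theta,\infty)$, and be affine in between. The equation
\[
V'=\chi(\phi-V)\,(V-\phi)
\]
leaves $[0,\max\phi]$ invariant in backward time, so it has a periodic solution $V\ge0$. Put $\alpha_j=\chi(\phi-V)$. Integration by parts gives $\int_0^\omega\phi\,S_{\alpha_j}u\,dt=\int_0^\omega Vu\,dt$ for periodic $u$. In other words, $V=S^*_{\alpha_j}\phi$, where the star denotes the adjoint, which is a positive operator.

At a negative minimum of $V-\psi$ we would have $\phi-V>2\theta$, and hence $\psi'=V'\le-2\oa\theta$, which is impossible. Therefore $V\ge\psi\ge r_1v_j-4\theta$, and $\max V\ge c/2$. Also $V'\le\ua V$ everywhere, so $\min V\ge m$ by periodicity. Consequently $r_1v_j\le(1+4\theta/m)V$.

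Taking $\alpha_j=\ua$ for $j\notin J$, we obtain $S_\alpha^*\Pp v\ge\lambda_0v$. Thus
\[
\int_0^\omega v\cdot(\K S_\alpha)^k\one\,dt=\int_0^\omega(S_\alpha^*\Pp)^kv\cdot\one\,dt\ge\lambda_0^k\int_0^\omega v\cdot\one\,dt.
\]
Hence $r(S_\alpha\K)=r(\K S_\alpha)>1$, and Lemma \ref{real} applies.
\end{proof}

For one delay with an attracting cycle, multiple responses occur with a fixed ratio $\kappa$, however large $\ua$ is, and this ratio may be arbitrarily close to one.

\begin{theorem}\label{cycle}
Let $\K y=L\,y\circ\sigma$, where $L\ge0$ is constant and $\sigma$ has an attracting cycle. Put $\rho=\rho(L)$. In each of the following cases, $(\K,\ua,\kappa\ua)$ has multiple responses for all sufficiently large $\ua$:
\begin{enumerate}[(i)]
\item $\rho>q$, and $\kappa$ is at least a constant that depends only on $\tau$ and $\rho$;
\item $\kappa>1$ is arbitrary, and $\rho>\rho_0$, where $\rho_0<1$ depends only on $\tau$ and $\kappa$;
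\item $\kappa>1$, $\kappa\rho>1$, and $\sigma$ has a fixed point in $\T$ at which $\sigma'=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take the same function $\alpha$ for all neurons and consider the scalar operator $By=S_\alpha(y\circ\sigma)$. It also acts positively on bounded periodic Borel functions. Applying $S_\alpha\K$ to scalar multiples of a non-negative Perron vector of $L$, we see that $r(S_\alpha\K)\ge\rho\,r(B)$. By Lemma \ref{real}, it suffices to find a continuous periodic $\alpha$ with values in $[\ua,\kappa\ua]$ and $r(B)>1/\rho$. Put $\eps=1/\ua$.

For an attracting cycle $t_0,\dots,t_{m-1}$, we read indices modulo $m$, with $\sigma(t_j)=t_{j+1}$ in $\T$. We choose numbers $q_j>|\sigma'(t_j)|$ with $\prod q_j<1$. We also choose $d_0>0$ such that the arcs $[t_j-d_0,t_j+d_0]$ are disjoint and $|\sigma'|\le q_j$ on the $j$th arc.

(i) As $\rho>q$, we can choose the cycle and the $q_j$ so that $\prod q_j<\rho^m$. Fix $\delta\in(0,1/4)$ and $\theta>0$ with
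\[
\frac{\e^{-3\delta}}{1+\delta}\Big(\prod q_j\Big)^{-1/m}>\frac1\rho,\qquad\theta(1+1/q_j)<1\ \text{ for all }j.
\]
Put $d=\delta\eps$ and $l=\theta d$. By the implicit function theorem, for small $\eps$ there are points $s_j$, tending to $t_j$, with $\sigma(s_j-d)=s_{j+1}$. Let
\[
J_j=[s_j-l,s_j+l],\qquad J_j'=[s_j-d-l/q_j,\ s_j-d+l/q_j].
\]
Then $J_j'\subset[s_j-2d,s_j-l]$ and $\sigma(J_j')\subset J_{j+1}$.

On $J_j$ define $\alpha(t)=(s_j+(1+2\delta)l-t)^{-1}$. These values lie in $[\ua,\kappa\ua]$ if $\kappa\ge1/(2\theta\delta^2)$. Extend $\alpha$ continuously and periodically, with values in the same interval, so that $\int_{s_j-2d}^{s_j-l}\alpha\le3\delta$. This is possible because $2d\,\ua=2\delta$. For $t\in J_j$ we have
\[
\alpha(t)\exp\Big(-\int_{s_j-l}^t\alpha\Big)=\frac1{(2+2\delta)l}.
\]
Keeping only the contribution of $J_j'$, which has length $2l/q_j$, we get for the indicator functions
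\[
B1_{J_{j+1}}\ge\frac{\e^{-3\delta}}{(1+\delta)q_j}\,1_{J_j}.
\]
Iterating around the cycle gives $r(B)>1/\rho$.

(ii) We use a change of measure of Donsker-Varadhan type \cite{DV}. Fix an attracting cycle and the $q_j$. Let $\Phi(x)=1/(1+\e^{-x})$, and define
\[
C_1=\sup_{j\ge1}\sum_{i=0}^{j-1}q_i\cdots q_{j-1}<\infty,\qquad
c=\frac12\min_{|x|\le2C_1}\int_0^1\e^{-s}\big(\Phi(x)-\Phi(x-s)\big)ds>0.
\]
Put $\gamma=\min\{c,\kappa-1\}$, and fix $R\ge1$ with $\log(1-\e^{-R})\ge-\gamma c/4$. Let $\eps(C_1+1)R\le d_0$. Choose a continuous periodic $\phi$, with values in $[0,1]$, such that $\phi(t_j+\eps x)=\Phi(x)$ for $|\eps x|\le d_0$. Take $\alpha=\ua(1+\gamma\phi)$, so that
\[
By(t)=(1+\gamma\phi(t))\int_0^\infty\exp\Big(-w-\gamma\int_0^w\phi(t-\eps s)\,ds\Big)\,y(\sigma(t-\eps w))\,dw.
\]

Let $W_0,W_1,\dots$ be independent, with density $\e^{-w}/(1-\e^{-R})$ on $[0,R]$. Then $\mathbb P(W_j>s)\le\e^{-s}$ and $\E W_j\le1$. Define $T_0=t_0$ and $T_{j+1}=\sigma(T_j-\eps W_j)$, and write $T_j=t_j+\eps X_j$. By induction,
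\[
|X_{j+1}|\le q_j(|X_j|+W_j),\qquad|X_j|\le C_1R,\qquad\E|X_j|\le C_1.
\]
In particular, the point $T_j-\eps s$ stays in the $j$th arc for $0\le s\le R$. Restricting each integration to $w\le R$, we obtain
\[
B^k1(t_0)\ge(1-\e^{-R})^k\ \E\prod_{j<k}(1+\gamma\Phi(X_j))\exp\Big(-\gamma\int_0^{W_j}\Phi(X_j-s)\,ds\Big).
\]
We now use Jensen's inequality, the bound $\log(1+\gamma\Phi)\ge\gamma\Phi-\gamma^2/2$, and the independence of $W_j$ and $X_j$. They give
\[
\log B^k1(t_0)\ge-k\Big(\frac{\gamma c}4+\frac{\gamma^2}2\Big)+\gamma\sum_{j<k}\E\int_0^R\e^{-s}\big(\Phi(X_j)-\Phi(X_j-s)\big)ds.
\]
The integrands are non-negative, and $|X_j|\le2C_1$ with probability at least $1/2$. Thus each expectation is at least $c$. Since $\gamma\le c$, we conclude that $\log r(B)\ge\gamma c/4$. Hence we may take $\rho_0=\e^{-\gamma c/4}$.

(iii) Let $t_0$ be the fixed point. Fix $\delta,R>0$ with $\kappa\e^{-3\kappa\delta}(1-\e^{-R})>1/\rho$, and put $l=\delta\eps$ and $J=[t_0-l,t_0+l]$. Choose $\alpha$ equal to $\kappa\ua$ on $J$ and to $\ua$ outside $[t_0-2l,t_0+2l]$. Since $\sigma'(t_0)=0$, for small $\eps$ the map $\sigma$ sends $[t_0-2l-R\eps,t_0-2l]$ into $J$. Therefore $B1_J\ge\kappa\e^{-3\kappa\delta}(1-\e^{-R})1_J$.
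\end{proof}

We are now in a position to state the main result. For a delay $\tau$ and $\kappa>1$, let $\rho_*(\tau,\kappa)$ be the supremum of the numbers $\bar\rho$ with the following property: for every $n$ and every constant $n\times n$ matrix $L\ge0$ with $\rho(L)<\bar\rho$, the triple $(\K,\ua,\kappa\ua)$, where $\K y=L\,y\circ\sigma$, is entraining for all sufficiently large $\ua$.

\begin{theorem}\label{main}
Let $\tau\ge0$ be a periodic $C^1$ delay.
\begin{enumerate}[(i)]
\item If $\sigma$ has no attracting cycle, then $\rho_*(\tau,\kappa)=1$ for every $\kappa>1$.
\item If $\sigma$ has an attracting cycle, then
\[
\max\{q,1/\kappa\}\le\rho_*(\tau,\kappa)<1\quad\text{for every }\kappa>1,\qquad\lim_{\kappa\to\infty}\rho_*(\tau,\kappa)=q.
\]
\item If $\sigma$ has a fixed point in $\T$ at which $\sigma'=0$, then $\rho_*(\tau,\kappa)=1/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
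Corollary \ref{onedelay} gives $\rho_*\ge q$. The bound $\rho_*\ge1/\kappa$ is the criterion of \cite{EOS}. It also follows from \eqref{basic} and Halanay's inequality \cite{Halanay}, applied to $\max_iz_i/w_i$, where $w>0$ and $\kappa Lw<w$. For constant $\alpha$ we have $r(S_\alpha\K)\ge\rho(L)$, so Lemma \ref{real} gives $\rho_*\le1$. The other upper bounds come from Theorem \ref{cycle}.
\end{proof}

\begin{remark}
By part (ii), the number $q$ in \eqref{cond} cannot be replaced by a larger number independent of $\kappa$. We do not decide the borderline case $r_1=1$. In case (ii) we do not, in general, compute $\rho_*$ for finite $\kappa$. The lower bound on $\ua$ is explicit in \eqref{v}, but not in Corollary \ref{onedelay}.
\end{remark}

\section{Applications to Cohen-Grossberg neural network models}

Consider the following high-order model, a particular case of the one studied in \cite[Section 5]{EOS}:
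\begin{align}
x_i'(t)=a_i(x_i(t))\bigg[&-b_i(t,x_i(t))+\sum_{j,l=1}^nc_{ijl}(t)h_{ijl}\big(x_j(t-\tau_{ij}),x_l(t-\tau_{il})\big)+I_i(t)\nonumber\\
&+\sum_{j,l=1}^nd_{ijl}(t)f_{ijl}\Big(\int_{-\infty}^0x_j(t+s)d\eta_{ij}(s),\int_{-\infty}^0x_l(t+s)d\eta_{il}(s)\Big)\bigg].\label{high}
\end{align}
The functions $b_i,c_{ijl},d_{ijl},I_i$ are continuous and periodic in $t$. The delays $\tau_{ij}\ge0$ are constant, and the $\eta_{ij}$ are probability measures with an exponential moment. We assume that $b_i(t,\cdot)$ has slope at least $\beta_i(t)$, where $\beta_i$ is positive, periodic, and $C^1$. We also assume that $h_{ijl}$ and $f_{ijl}$ have Lipschitz constants $\gamma^{(k)}_{ijl}$ and $\mu^{(k)}_{ijl}$, respectively, in their $k$th argument.

\begin{corollary}\label{highcor}
Suppose that there is $w>0$ such that, for all $t$ and $i$,
\begin{equation}\label{dom}
\beta_i(t)w_i>\sum_{j,l=1}^n\Big[|c_{ijl}(t)|\big(\gamma^{(1)}_{ijl}w_j+\gamma^{(2)}_{ijl}w_l\big)+|d_{ijl}(t)|\big(\mu^{(1)}_{ijl}w_j+\mu^{(2)}_{ijl}w_l\big)\Big].
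\end{equation}
Then there is $A>0$ such that, for all bounded continuous $a_i\ge A$ and all periodic inputs, \eqref{high} has a globally exponentially stable periodic solution.
\end{corollary}

\begin{proof}
After the normalization of Section 2, (H2) holds with $D=\max_{i,t}|\beta_i'/\beta_i|$. Hypothesis (H4) holds with a coupling operator that has constant $\tau_p$, and \eqref{dom} reads $\K w<w$. Thus Corollary \ref{const} applies.
\end{proof}

\begin{remark}
Inequality \eqref{dom} is the condition used in \cite[Theorem 5.2]{EOS} to obtain existence. For stability, \cite{EOS} multiplies its right-hand side by the ratio of the bounds of $a_i$. Corollary \ref{highcor} replaces that ratio by a lower bound on $a_i$. By Theorem \ref{cycle}, this cannot be done for general time-varying delays.
\end{remark}

Next we consider \eqref{intro} with a sinusoidal delay, so that $\omega=2\pi$.

\begin{corollary}\label{sine}
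Let $\tau(t)=\tau_0+\mu\sin t$, with $\tau_0\ge\mu>0$, and let $\kappa>1$.
\begin{enumerate}[(i)]
\item If $\mu<1$, the set of $\tau_0$ with $\rho_*(\tau,\kappa)=1$ does not depend on $\kappa$. It is closed and nowhere dense, and it has positive Lebesgue measure.
\item If $\mu=1$, then $\rho_*=1$ whenever $\sigma$ has irrational rotation number, while $\rho_*=1/\kappa$ for $\tau_0=2\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\mu\le1$, the map $\sigma$ is a homeomorphism of $\T$, and it has no cycles if its rotation number is irrational. For $\mu=1$ and $\tau_0=2\pi$, the point $0$ is fixed and $\sigma'(0)=0$. Thus (ii) follows from Theorem \ref{main}.

Let $\mu<1$. The set in (i) consists of the $\tau_0$ for which there is no attracting cycle. It is closed because attracting cycles persist under perturbation. In a smooth one-parameter family of smooth circle diffeomorphisms with non-constant rotation number, the parameters with irrational rotation number have positive measure \cite{Herman}. Hence the set has positive measure.

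The parameters with rational rotation number are dense \cite[Chapter I]{dMvS}. For integers $m\ge1$ and $k$, the equation $\sigma^m(t)=t-2\pi k$ defines an analytic periodic function $\tau_0=H(t)$, because $\partial_{\tau_0}\sigma^m\le-1$. This function is not constant. Otherwise an iterate of the entire function $\sigma$ would be a translation, although $\sigma$ is not injective on $\mathbb C$. Implicit differentiation shows that $(\sigma^m)'(t)-1$ has the sign of $H'(t)$. The values of $H$ at points where $H'<0$ are dense in its range. Therefore the parameters with an attracting cycle are dense.
\end{proof}

Theorem \ref{hal} is not restricted to neural networks. As an illustration, consider the linear system
\begin{equation}\label{lin}
\eps x'(t)=A_0x(t)+A_1x(t-\tau(t)).
\end{equation}

\begin{corollary}
Let $\tau\ge0$ be periodic and $C^1$. Suppose that there are $\theta\in[0,q)$ and symmetric positive definite matrices $P,Q$ such that
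\[
\begin{pmatrix}A_0^TP+PA_0+Q&PA_1\\A_1^TP&-\theta Q\end{pmatrix}
\]
is negative semidefinite. Then \eqref{lin} is exponentially stable for all sufficiently small $\eps>0$.
\end{corollary}

\begin{proof}
Put $y=x^TQx$ and $z=c\,x^TPx$, with $c>0$ so small that $z\le y$. Then $y\le\kappa z$ for some $\kappa$, and $(\eps/c)z'\le-y+\theta\,y\circ\sigma$. Theorem \ref{hal} applies.
\end{proof}

\begin{remark}
The classical delay-independent test \cite{Fridman} holds for all $\eps$, but it has $1-\max\tau'$ in place of $q$, and it gives nothing if $\max\tau'\ge1$. For small $\eps$ and a delay without attracting cycles, the strict matrix inequality for constant delays is already sufficient.
\end{remark}

\section{Numerical Example}

We conclude with an example in which the criteria can be evaluated exactly. Consider
\begin{equation}\label{ex}
x'(t)=a(x(t))\Big[-x(t)+\tfrac34\,h\big(x(t-\tau_0-\tfrac35\sin t)\big)+I(t)\Big],
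\end{equation}
where $I$ is continuous and $2\pi$-periodic. By \cite{EOS}, there is always a $2\pi$-periodic solution, and it is globally exponentially stable if $\oa/\ua<4/3$. The classical Lyapunov functional does not apply, since $3/4>1-\max\tau'=2/5$. Here we can take $D=0$, and
\[
(\Pp v)(\sigma(t))=\frac34\,\frac{v(t)}{\sigma'(t)},\qquad\sigma'(t)=1-\tfrac35\cos t.
\]

Let $\tau_0=\pi$ and $v(t)=3-\cos t$. Then $v(\sigma(t))=3+\cos(t-\frac35\sin t)\ge3+\cos t$, and hence
\[
\sigma'(t)v(\sigma(t))-\tfrac45v(t)\ge\big(1-\tfrac35\cos t\big)(3+\cos t)-\tfrac45(3-\cos t)=\tfrac35\sin^2t\ge0.
\]
Thus $\Pp v\le\frac{15}{16}v$. The cycle $\{0,\pi\}$ has multiplier $\frac25\cdot\frac85=(\frac45)^2$, so in fact $r_1=\frac{15}{16}$. Since $\max v'/v=1/\sqrt8$, condition \eqref{v} holds for $\ua>4\sqrt2$. By Theorem \ref{L1}, equation \eqref{ex} is globally exponentially stable for every bounded continuous $a\ge6$ and every input.

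Now let $\tau_0=2\pi$. The point $0$ is fixed, with $\sigma'(0)=\frac25=\min\sigma'$, so $r_1=\frac{15}8$. By Theorem \ref{L1converse}, there are a bounded continuous $a\ge6$ and an input for which \eqref{ex} has at least three $2\pi$-periodic solutions.

The two delays differ only by a constant. No criterion that depends on the delay only through its derivative can distinguish between them.

\begin{thebibliography}{99}

\bibitem{Amann} H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, SIAM Rev. 18 (1976), 620--709.

\bibitem{Antonevich} A. Antonevich, \emph{Linear Functional Equations: Operator Approach}, Birkh\"auser, 1996.

\bibitem{Chun} J. Chun, S. Kisole, M. M. Peet, P. Seiler, Time-transformation-based analysis of systems with periodic delay via perturbative expansion, arXiv:2603.15961.

\bibitem{CG} M. A. Cohen, S. Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, IEEE Trans. Systems Man Cybernet. 13 (1983), 815--826.

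\bibitem{dMvS} W. de Melo, S. van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.

\bibitem{DV} M. D. Donsker, S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, Proc. Nat. Acad. Sci. USA 72 (1975), 780--783.

\bibitem{EOS} A. Elmwafy, J. J. Oliveira, C. M. Silva, Generalized non-autonomous Cohen-Grossberg neural network model, arXiv preprint, September 2023.

\bibitem{Fridman} E. Fridman, \emph{Introduction to Time-Delay Systems: Analysis and Control}, Birkh\"auser, 2014.

\bibitem{Halanay} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}, Academic Press, 1966.

\bibitem{HK} J. K. Hale, J. Kato, Phase space for retarded equations with infinite delay, Funkcial. Ekvac. 21 (1978), 11--41.

\bibitem{Herman} M. R. Herman, Mesure de Lebesgue et nombre de rotation, in: \emph{Geometry and Topology}, Lecture Notes in Math. 597, Springer, 1977, 271--293.

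\bibitem{Lin} W. Lin, Asymptotic behavior of periodic Cohen-Grossberg neural networks with delays, Neural Comput. 21 (2009).

\bibitem{Loynes} R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, Proc. Cambridge Philos. Soc. 58 (1962), 497--520.

\bibitem{MM} G. Mazanti, J. G. Mesquita, Well-posedness and asymptotic behavior of difference equations with a time-dependent delay and applications, arXiv:2505.03301.

\bibitem{MOR} D. M\"uller, A. Otto, G. Radons, From dynamical systems with time-varying delay to circle maps and Koopmanism, arXiv:1701.05136.

\bibitem{Oliveira} J. J. Oliveira, Global exponential stability of nonautonomous neural network models with unbounded delays, Neural Networks 96 (2017), 71--79.

\bibitem{OMR} A. Otto, D. M\"uller, G. Radons, Universal dichotomy for dynamical systems with variable delay, Phys. Rev. Lett. 118 (2017), 044104.

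\bibitem{Sontag} E. D. Sontag, An observation regarding systems which converge to steady states for all constant inputs, yet become chaotic with periodic inputs, arXiv:0906.2166.

\end{thebibliography}

\end{document}
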